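\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\omr}{\omega_{\mathrm r}}
\newcommand{\omt}{\omega_{\mathrm t}}
\newcommand{\br}{\mathbf r}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\DeclareMathOperator{\tr}{tr}

\title{The Largest Eigenvalue of the Line-of-Sight Channel\\ between Two Distant Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two square clusters of area $A$, at distance $d$, each contain $n$ uniformly placed nodes and communicate in line of sight at wavelength $\lambda$. We compute the largest eigenvalue of the channel to first order when $A$ and $d$ grow as powers of $n$ and $\sqrt A\ll d\ll A$, except at certain threshold exponents, where we give two-sided bounds. Let $m=A/\lambda d$ and normalize the average eigenvalue to $1$. The largest eigenvalue is asymptotic to $n/m$ when $m\ll n$. When $m\gg n$, its limit follows the staircase $4,\,9/2,\,16/3,\ldots$, where the step is set by the largest group of nodes that the opposite cluster cannot resolve. When $m$ is proportional to $n$, it follows another explicit staircase or grows like $\log n/\log\log n$, depending on whether the clusters are resolved in depth. The same theorem covers the random Fourier matrix that serves as an approximation of this channel.
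\end{abstract}

\section{Introduction}
This paper is concerned with the strongest mode of a distributed multiple-input multiple-output (MIMO) channel whose fading coefficients follow the line-of-sight model
\begin{equation}\label{eq:los}
h_{jk}=\frac{e^{2\pi i r_{jk}/\lambda}}{r_{jk}},\qquad 1\le j,k\le n .
\end{equation}
Here $\lambda$ is the wavelength and $r_{jk}$ is the distance from transmitter $k$ to receiver $j$. The nodes are placed at random in two squares of area $A$ at distance $d$.

Recall that the best SNR achievable on a single stream, for a given total power, is proportional to the largest eigenvalue of $HH^*$. We call this eigenvalue, measured in units of the average eigenvalue, the {\em beamforming gain}. Under i.i.d.\ Gaussian fading it converges to $4$ \cite{YBK88}.

Following the lower bound of \cite{OLT13}, Desgroseilliers, L\'ev\^eque and Preissmann \cite{DLP13} argued that the channel \eqref{eq:los} has about $\min(n,m)$ degrees of freedom, where $m=A/\lambda d$. To this end they replaced $H$ by the random Fourier matrix
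\begin{equation}\label{eq:G}
g_{jk}=e^{-2\pi i m y_jz_k},
\end{equation}
where $y_j,z_k$ are the normalized vertical coordinates of the nodes. Once $m\ge n$, counting degrees of freedom no longer distinguishes $H$, $G$ and an i.i.d.\ matrix. We ask the following question: {\em when the degrees of freedom are full, is the beamforming gain that of i.i.d.\ fading, and if not, what determines it?}

Existing estimates are too coarse to decide this. An upper bound on the largest singular value was given in \cite{DLP13b}. Haddad and L\'ev\^eque \cite{HL15,HL16}, who related this quantity to broadcasting at low SNR, bounded the gain by $n^{\tau}\max(1,n/m)$ for every $\tau>0$. The results of Bonami and Karoui \cite{BK17} determine the gain of $G$ when $m\ll\sqrt n$. For the related random Vandermonde matrices, Tucci and Whiting \cite{TW11} placed it between the orders $\log n/\log\log n$ and $\log n$.

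The answer involves a second parameter. One cluster can resolve the other into cells of height $\lambda d/\sqrt A$ and depth $\lambda d^2/A$, and the number of these cells is
$$
M=m\,\max\big(1,\,m\sqrt A/d\big).
$$
Nodes that lie much closer together than the size of a cell have nearly parallel channel vectors. Suppose that $A$ and $d$ are powers of $n$ with $\sqrt A\ll d$, that $m\gg n$, and that $M$ is of order $n^\mu$, with $\mu/(\mu-1)$ not an integer. The largest unresolved group then has $\kappa=\lfloor\mu/(\mu-1)\rfloor$ nodes, and we show that the gain converges to\footnote{Theorem \ref{thm:main} gives the full statement, including the cases where $m=O(n)$.}
$$
\begin{cases}
4, & \text{when } \mu>3/2,\\
\kappa^2/(\kappa-1), & \text{when } 1<\mu<3/2 .
\end{cases}
$$
A bounded number of nodes thus determines the strongest mode of the whole channel. For $G$ the same result holds with $M=m$, so $H$ and $G$ can have different gains.

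The expression $\kappa^2/(\kappa-1)$ is the position of an outlier in the spiked covariance model \cite{BBP05,BS06}. Here no spike is put in by hand, the matrix depends on only $O(n)$ independent variables, and polynomially many unresolved groups occur on both sides at once. The main task is to show that these groups do not reinforce one another.

\section{Beamforming gain}\label{sec:gain}
We use the coordinates of \cite{DLP13}. The receivers $p_j=(x_j,y_j)$ and the transmitters $q_k=(w_k,z_k)$ are independent and uniform in $[0,1]^2$, and
$$
r_{jk}=\sqrt{(d+\sqrt A\,(x_j+w_k))^2+A\,(y_j-z_k)^2}.
$$
We work under {\em two assumptions}:

\smallskip
1) $\lambda$ is fixed, $A\sim c_1n^\beta$ and $d\sim c_2n^\gamma$, where $c_1,c_2>0$ and $0<\beta/2<\gamma<\beta$.

\smallskip
2) The power per node is $P=(d+\sqrt A)^2/n$, so that the average eigenvalue of $PHH^*$ tends to $1$.

\smallskip
We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert--Schmidt and trace norms. The abbreviation w.h.p.\ means with probability tending to $1$, and $n$ is always taken large. In this notation, the known bound reads as follows. We quote it for comparison only.

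\begin{thm}[{\cite[Lemma V.4]{HL16}}]
Under assumptions 1) and 2), for every $\tau>0$, $P\|H\|^2\le n^\tau\max(1,n/m)$ w.h.p.
\end{thm}

To treat both matrices together, set
$$
\Gamma=P\|H\|^2,\quad \eps=\sqrt A/d\quad\text{for }H,
\qquad\qquad
\Gamma=\|G\|^2/n,\quad \eps=0\quad\text{for }G .
$$
Let $M=m\max(1,m\eps)$, and define $\delta$ and $\mu$ by $m\asymp n^\delta$ and $M\asymp n^\mu$. Thus $\delta=\beta-\gamma$, while $\mu=\max(\delta,\frac52\beta-3\gamma)$ for $H$ and $\mu=\delta$ for $G$. When $\delta\ge1$, let $\rho=\lim n/m\in[0,\infty)$ and define, for $b>1$ and $\kappa\ge1$,
$$
\Psi_\rho(b)=\frac{b^2}{b-1}+\rho\,\frac{b^2}{(b-1)^2},
\qquad
\Phi_\rho(\kappa)=\inf_{b>\kappa}\Psi_\rho(b).
$$
The function $\Psi_\rho$ decreases up to $b_*=(3+\sqrt{1+8\rho})/2$ and increases afterwards, so $\Phi_\rho(\kappa)=\Psi_\rho(\max(\kappa,b_*))$.

\begin{thm}\label{thm:main}
Under assumptions 1) and 2), the following hold for both $H$ and $G$, with convergence in probability.

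(a) If $\delta<1$, then $\Gamma\,m/n\to1$.

(b) If $\delta=\mu=1$, then $\Gamma\,\log\log n/\log n\to1$.

(c) Let $\delta\ge1$, $\mu>1$ and $\kappa=\lfloor\mu/(\mu-1)\rfloor$. If $\mu/(\mu-1)$ is not an integer, then
$$
\Gamma\to\Phi_\rho(\kappa).
$$
If it is an integer, then for every $\tau>0$ we have $\Phi_\rho(\kappa-1)-\tau\le\Gamma\le\Phi_\rho(\kappa)+\tau$ w.h.p., and $\liminf\PP(\Gamma>\Phi_\rho(\kappa)-\tau)>0$.
\end{thm}

The proof occupies the remainder of this section. Part (a) is the easy case. For the upper bounds in (b) and (c), we replace each random cluster by a uniform density together with a few well separated point masses, and then estimate the resulting deterministic operator. The upper bound is also the input for the lower bound in (c).

\medskip
\noindent{\em A common kernel.} For $p=(x,y)$ and $q=(w,z)$ in $[0,1]^2$, put
$$
K(p,q)=e^{2\pi i m\,\phi(1+\eps(x+w),\,y-z)},\qquad
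\phi(s,u)=\frac{u^2}{s+\sqrt{s^2+\eps^2u^2}},\qquad
X=\frac1{\sqrt n}\big(K(p_j,q_k)\big)_{j,k}.
$$
Note that $K(p,q)=K(q,p)$. If $\eps=0$, then $X$ is $G/\sqrt n$ multiplied on both sides by diagonal unitary matrices.

If $\eps=\sqrt A/d$, then $r_{jk}/\lambda=ms/\eps^2+m\phi(s,y_j-z_k)$ with $s=1+\eps(x_j+w_k)$. The first term again contributes only diagonal unitary factors. The amplitude $(d+\sqrt A)/r_{jk}$ is $1+\eps$ times a fixed analytic function of $(\eps x_j,\eps y_j,\eps w_k,\eps z_k)$ that equals $1$ at the origin. Hence the amplitude and its inverse are power series in $x_j,y_j,w_k,z_k$ whose coefficients have absolute sum $1+O(\eps)$. Entrywise multiplication by a monomial does not increase the norm. In both cases, therefore,
$$
\Gamma=(1+O(\eps))\,\|X\|^2 ,
$$
and it is enough to study $X$.

Let $U$ be the uniform probability measure on $[0,1]^2$. We also write $K$ for the integral operator on $L^2(U)$, and we set
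$$
\Sigma(p,p')=\int K(p,q)\overline{K(p',q)}\,dq,\qquad D(p,p')=m|y-y'|+m\eps|x-x'| .
$$
From now on, distances between points of a cluster are measured with $D$.

\begin{lem}\label{lem:corr}
There is a constant $C$ such that
$$
|K(p,q)-K(p',q)|\le C\,D(p,p')\qquad\text{and}\qquad|\Sigma(p,p')|\le C\,D(p,p')^{-1/2}.
$$
If $|y-y'|\ge4\eps$, then also $|\Sigma(p,p')|\le C/(m|y-y'|)$.
\end{lem}

\begin{proof}
On compact subsets of $\{s>0\}$, we have $\phi=u^2/2s+O(\eps^2)$, and likewise for all derivatives. This gives the first bound. It also gives, for $s=1+O(\eps)$,
$$
\phi_{uu}=1+o(1),\quad \phi_{us}=-u+o(1),\quad \phi_{uus}=-1+o(1),\quad \phi_{uuu}=o(1).
$$
Fix $w$, and let $2\pi\psi(z)$ be the phase of $K(p,q)\overline{K(p',q)}$. With $\Delta=m|y-y'|$ and $\Delta'=m\eps|x-x'|$, we obtain
$$
|\psi'|\ge\Delta-\Delta'-o(D),\qquad |\psi''|=\Delta'+o(D).
$$
If $\Delta\ge4\Delta'$, then $|\psi'|\ge\Delta/2$ and $|\psi''|\le\Delta$, and one integration by parts gives $|\int_0^1e^{2\pi i\psi}|\le\min(1,C/\Delta)$. Otherwise $|\psi''|\ge D/10$, and van der Corput's second derivative test \cite[Ch.~VIII]{Stein} bounds the integral by $CD^{-1/2}$. It remains to integrate over $w$.
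\end{proof}

\begin{lem}\label{lem:op}
We have $m\|K\|^2\to1$ and $\|mKK^*K-K\|_2\to0$.
\end{lem}

\begin{proof}
We use the stationary phase formula \cite[Ch.~VIII]{Stein}. If $\chi$ is smooth and compactly supported, $\psi''\ge c>0$ and $\psi'(t_0)=0$, then
$$
\int\chi\,e^{2\pi i m\psi}=e^{i\pi/4}\,(m\psi''(t_0))^{-1/2}\,\chi(t_0)\,e^{2\pi i m\psi(t_0)}+O(1/m),
$$
uniformly over families of $\chi$ and $\psi$ that are bounded in $C^\infty$ on a fixed interval.

Fix $x$ and $w$. The kernel in $(y,z)$ is a restriction of the convolution with $\chi_0(u)e^{2\pi i m\phi(s,u)}$, where $0\le\chi_0\le1$ is smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. The Fourier transform of this function at $m\xi$ has modulus at most $(1+o(1))/\sqrt m$. This follows from stationary phase for $|\xi|\le3$ and from integration by parts for $|\xi|>3$. Integrating over $x$ and $w$, we get $\|K\|\le(1+o(1))/\sqrt m$.

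Next we factor $K$ through the line midway between the clusters. Fix $\tau>0$, and a real smooth compactly supported $\chi$ equal to $1$ near $[0,1]$, with $\int\chi^2\le1+\tau$. Set
$$
E_t(p)=\chi(2t-y)\,e^{2\pi i m\phi(1/2+\eps x,\,y-t)},\qquad
\widetilde K(p,q)=2\sqrt m\,e^{-i\pi/4}\int_{\mathbb R}E_t(p)E_t(q)\,dt .
$$
Let $s_1=\frac12+\eps x$ and $s_2=\frac12+\eps w$. The phase $\phi(s_1,y-t)+\phi(s_2,z-t)$ has second derivative $4+O(\eps)$. Since $\phi$ is homogeneous of degree one and even in $u$, the critical point is $t_0=(s_2y+s_1z)/(s_1+s_2)$ and the critical value is $\phi(s_1+s_2,y-z)$. Both cutoffs equal $1$ at $t_0$. Hence $\widetilde K-K\to0$ uniformly, while
$$
\|\widetilde K\|_1\le2\sqrt m\int\|E_t\|_{L^2(U)}^2\,dt\le(1+\tau)\sqrt m .
$$
Fix $\theta\in(0,1)$. Let $e_\theta$ be the sum of the squares of the singular values of $K$ that lie below $\theta/\sqrt m$, and let $K'$ be obtained from $K$ by dividing these singular values by $\theta$. As $\|K\|_2=1$,
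$$
1+(\theta^{-1}-1)\,e_\theta=\tr(K'^*K)\le\|K'\|\,\|\widetilde K\|_1+\|K'\|_2\,\|K-\widetilde K\|_2\le1+\tau+o(1).
$$
Since $\tau$ is arbitrary, $e_\theta\to0$ for every $\theta<1$. Together with the upper bound on $\|K\|$, this gives both statements.
\end{proof}

\medskip
\noindent{\em A moment bound.} The next lemma views a random operator as a deterministic operator acting on random vectors, and restricts it to vectors of low degree. We claim no novelty for this principle: see \cite{BKNPW26} for matrix concentration through operators on Fock spaces, and \cite{Leh99} for variational bounds of this shape in free probability. The version we need allows random weights $\theta_i$, which will count the nodes in an unresolved group.

\begin{lem}\label{lem:moment}
Let $(\xi_i)_{i\ge1}$ be a finite family of independent random elements. Let $B_i=B_i(\xi_i)$ be positive semidefinite operators on a separable Hilbert space, and let $\theta_i=\theta_i(\xi_i)\in(0,1)$, with $\tr B_i$, $1/\theta_i$ and $1/(1-\theta_i)$ bounded. Let $B_0$ be deterministic, positive semidefinite and of finite trace, and put $B=B_0+\sum_{i\ge1}B_i$. Suppose that for an integer $\ell\ge1$ and a constant $\Lambda$,
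$$
\Big\|B_0+\sum_{i\ge1}\EE\frac{B_i}{1-\theta_i}+\sum_{i\in I}\frac{B_i}{\theta_i}\Big\|\le\Lambda
\quad\text{almost surely, whenever } |I|\le\ell .
$$
Then $\EE\|B\|^{2\ell}\le\Lambda^{2\ell-2}\,\EE(\tr B)^2$.
\end{lem}

\begin{proof}
Every square integrable vector-valued function of the $\xi_i$ has an orthogonal Hoeffding decomposition $f=\sum_If_I$. Here $f_I$ depends only on $(\xi_i)_{i\in I}$ and has mean zero in each of these variables. Let $\mathcal V$ be the space of those $f$ with $f_I=0$ for $|I|>\ell$.

Take $f\in\mathcal V$ and $i\ge1$, and write $f=f'+f''$ with $f''=\sum_{I\ni i}f_I$. Pointwise,
$$
\langle f,B_if\rangle\le\frac{\langle f',B_if'\rangle}{1-\theta_i}+\frac{\langle f'',B_if''\rangle}{\theta_i}.
$$
Let $\bar B_i=\EE[B_i/(1-\theta_i)]$. Since $f'$ is independent of $\xi_i$, the first term has expectation $\sum_{I\not\ni i}\EE\langle f_I,\bar B_if_I\rangle$. The second has expectation $\sum_{I\ni i}\EE\langle f_I,\theta_i^{-1}B_if_I\rangle$. Indeed, two distinct sets containing $i$ differ at an index other than $i$, and integrating over that variable removes the cross term. Summing over $i$, we get
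$$
\EE\langle f,Bf\rangle\le\sum_{|I|\le\ell}\EE\Big\langle f_I,\Big(B_0+\sum_{i\ge1}\bar B_i+\sum_{i\in I}\frac{B_i}{\theta_i}\Big)f_I\Big\rangle\le\Lambda\,\EE\|f\|^2 .
$$
So multiplication by $B$, compressed to $\mathcal V$, has norm at most $\Lambda$. For a deterministic vector $e$, all of $Be,\ldots,B^\ell e$ lie in $\mathcal V$. Hence $\EE\|B^\ell e\|^2\le\Lambda^{2\ell-2}\EE\|Be\|^2$. Summing over an orthonormal basis gives $\EE\tr B^{2\ell}\le\Lambda^{2\ell-2}\EE\tr B^2$, and the lemma follows.
\end{proof}

For finite measures $\alpha,\nu$ on $[0,1]^2$, let $N(\alpha,\nu)$ be the squared norm of the operator from $L^2(\nu)$ to $L^2(\alpha)$ with kernel $K/\sqrt n$. Equivalently,
$$
N(\alpha,\nu)=\Big\|\int R_p\,d\alpha(p)\Big\|,\qquad
R_pf=\frac1n\,\overline{K(p,\cdot)}\int K(p,q)f(q)\,d\nu(q).
$$
The operator $R_p$ is positive semidefinite of rank one, with trace $\nu([0,1]^2)/n$. The function $N$ is symmetric, and it is monotone, homogeneous and subadditive in each argument.

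Write $\omega_S$ for the counting measure of a finite set $S$, and $\omr,\omt$ for those of the receivers and of the transmitters. With $\Sigma_S=(\Sigma(p,p'))_{p,p'\in S}$, we have
$$
N(\omr,\omt)=\|X\|^2,\qquad N(nU,nU)=n\|K\|^2,\qquad N(\omega_S,nU)=\|\Sigma_S\| .
$$

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Let $\nu$ have mass $n$. Apply Lemma \ref{lem:moment} with $B_0=0$, $B_j=R_{p_j}$, a constant weight $\theta$ and $\ell=\lceil\log^2n\rceil$. By Markov's inequality,
$$
N(\omr,\nu)\le(1+\theta)\Big(\frac{N(nU,\nu)}{1-\theta}+\frac\ell\theta\Big)
$$
with probability at least $1-n^2(1+\theta)^{-2\ell}$. Use this first with $\nu=\omt$, and then with the clusters exchanged and $\nu=nU$. Since $\ell=o(n/m)$ and $\theta$ is arbitrary, Lemma \ref{lem:op} gives the upper bound.

For the lower bound, let $\sigma=\|K\|$, and take unit vectors $f,g$ with $Kg=\sigma f$ and $K^*f=\sigma g$. Both functions are bounded by $1/\sigma=O(\sqrt m)$. Hence $\frac1n\sum_j|f(p_j)|^2$ and $\frac1n\sum_k|g(q_k)|^2$ have mean $1$ and variance $O(m/n)$. The sum $n^{-2}\sum_{j,k}\overline{f(p_j)}K(p_j,q_k)g(q_k)$ has mean $\sigma$ and variance $O(\sigma^2m/n+n^{-2})=o(\sigma^2)$. Testing $X$ on the sampled vectors gives $\|X\|^2\ge(1-o(1))\,n\sigma^2$ w.h.p.
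\end{proof}

\medskip
\noindent{\em The upper bound when $\delta\ge1$.} Let $L=\lceil\log\log n\rceil$, and choose the other parameters as follows.
\begin{itemize}
\item In case (b), fix $\eta>0$ and let $\kappa=\lceil(1+\eta)\log n/\log\log n\rceil$, $b=(1+\eta)\kappa$ and $T=(\log\log n)^2$. Let $S_0=\emptyset$.
\item In case (c), let $\kappa$ be as in the theorem, fix any $b>\kappa$, and let $T=\log^{10}n$. Let $S_0$ be empty or consist of one deterministic point.
\end{itemize}
The extra point will be needed for the lower bound, and all estimates are uniform in its position. Put
$$
a=\frac b{b-1},\qquad \alpha_S=a\,nU+b\,\omega_S,\qquad\text{so that}\qquad \Psi_\rho(b)=a^2\rho+ab .
$$

\begin{lem}\label{lem:replace}
Fix $\tau>0$. On an enlarged probability space there is an event $\mathcal E$ of probability $1-o(1)$ such that, for every nonzero finite deterministic measure $\nu$ and every integer $\ell\ge1$,
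$$
\PP\Big(\mathcal E\cap\Big\{N(\omr+b\,\omega_{S_0},\nu)>(1+\tau)^2\sup_SN(\alpha_S,\nu)\Big\}\Big)\le n^3(1+\tau)^{-2\ell}.
$$
The supremum is over sets $S$ of at most $\ell+1$ points with mutual distances at least $T$.
\end{lem}

\begin{proof}
Couple the receivers with a Poisson process $\Pi$ of intensity $n'U$, where $n'=n+n^{2/3}$, so that $\Pi$ contains them w.h.p. For $t\in\{1,\ldots,L\}$, delete from the square all points for which $\lfloor m\eps x/T\rfloor$ or $\lfloor my/T\rfloor$ is congruent to $t$ modulo $L$. What remains falls into rectangular {\em boxes}, of area at most $(LT)^2/M$ and at mutual distances at least $T$. Each box holds on average at most $v=n'(LT)^2/M$ points of $\Pi$.

Let $\mathcal E$ be the event that $\Pi$ contains the receivers, that no box for any $t$ holds more than $\kappa$ points, and that no point of $\Pi$ is within distance $T$ of $S_0$. The second condition fails with probability at most $Ln'v^\kappa/\kappa!$. This is $n^{-\eta+o(1)}$ in case (b). In case (c) it is $n^{1-\kappa(\mu-1)+o(1)}$, which tends to $0$ because $\kappa>1/(\mu-1)$. The third condition matters only in case (c), where it fails with probability $O(nT^2/M)=o(1)$.

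Fix $t$, and remove from the boxes the points within distance $T$ of $S_0$. For a box $J$, let $Z_J=|\Pi\cap J|$. If $1\le Z_J\le\kappa$, set
$$
B_J=\sum_{p\in\Pi\cap J}R_p,\qquad\theta_J=Z_J/b .
$$
Otherwise set $B_J=0$ and $\theta_J=1/2$. These pairs are independent. Given $Z_J$, the points are uniform in $J$, and the Poisson law satisfies $\EE[Z\varphi(Z)]=\EE Z\cdot\EE\varphi(Z+1)$. Therefore
$$
\EE\frac{B_J}{1-\theta_J}=\EE\Big[\frac{b}{b-1-Z_J}\,;\,Z_J<\kappa\Big]\;n'\!\int_JR_p\,dp .
$$
The expectation on the right is at most $a+o(1)$, uniformly in $J$. Indeed, the ratio is bounded by the constant $b/(b-\kappa)$, and with probability $1-o(1)$ we have $Z_J\le\sqrt\kappa$ in case (b) and $Z_J=0$ in case (c).

On the other hand, $B_J/\theta_J$ is either zero or $b$ times an average of operators $R_p$ with $p\in J$. Take $B_0=b\sum_{p\in S_0}R_p$. By convexity of the norm, the hypothesis of Lemma \ref{lem:moment} holds with
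$$
\Lambda=(1+o(1))\sup_SN(\alpha_S,\nu).
$$
Taking for $S$ a single point shows that $\Lambda\ge\tr R_p$. So $B^{(t)}=B_0+\sum_JB_J$ satisfies $\EE(\tr B^{(t)})^2\le Cn^2\Lambda^2$, and
$$
\PP\big(\|B^{(t)}\|>(1+\tau)\Lambda\big)\le Cn^2(1+\tau)^{-2\ell}.
$$
Each point of the square is deleted for at most two values of $t$. On $\mathcal E$ we therefore have $N(\omr+b\,\omega_{S_0},\nu)\le\frac1{L-2}\sum_t\|B^{(t)}\|$. A union bound over $t$ concludes the proof.
\end{proof}

The next lemma shows that point masses on opposite sides do not reinforce each other.

\begin{lem}\label{lem:det}
Let $S$ and $S'$ each consist of at most $2\log^4n$ points with mutual distances at least $T/2$. Then, uniformly in $S$ and $S'$,
$$
N(\alpha_S,\alpha_{S'})\le(1+o(1))\,\Psi_\rho(b).
$$
\end{lem}

\begin{proof}
We first check that $\|\Sigma_S\|,\|\Sigma_{S'}\|\le1+o(1)$. The diagonal entries equal $1$. In case (c), Lemma \ref{lem:corr} bounds the off-diagonal absolute row sums by $CT^{-1/2}\log^4n=o(1)$. In case (b) we have $m\eps=O(1)$, so the vertical coordinates are spaced by at least $T/3m\ge4\eps$. The row sums are then at most $C\sum_{j\le2\log^4n}1/(jT)=o(1)$.

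For $f\in L^2(\alpha_S)$, define
$$
Q_1(f)=a\iint\overline{f(p)}\,\Sigma(p,p')f(p')\,d\alpha_S(p)\,d\alpha_S(p'),\qquad
Q_2(f)=\frac bn\sum_{q\in S'}\Big|\int\overline{K(p,q)}f(p)\,d\alpha_S(p)\Big|^2 .
$$
Both forms are positive semidefinite, and $N(\alpha_S,\alpha_{S'})$ is the supremum of $Q=Q_1+Q_2$ over unit vectors. Write $\Psi=\Psi_\rho(b)$. By Lemma \ref{lem:op} and the properties of $N$,
\begin{align}
Q_1(f)&\le\big(a^2n\|K\|^2+ab\|\Sigma_S\|\big)\|f\|^2\le(1+o(1))\Psi\|f\|^2&&\text{for all }f,\label{eq:q1}\\
Q(f)&\le\big(a^2n\|K\|^2+ab\|\Sigma_{S'}\|\big)\|f\|^2\le(1+o(1))\Psi\|f\|^2&&\text{if $f$ vanishes on }S.\label{eq:q2}
\end{align}
In particular we may assume that $S\ne\emptyset$.

Let $t(p)$ be the smallest value of $|y-y'|$ over $p'\in S$, and let $t_i=(4\eps+n^{-1/2})\log^{6i}n$ for $0\le i\le L$. Assumption 1) gives $t_L\le n^{-c}$ for some $c>0$. Given a unit vector $f$, choose $i<L$ such that its restriction $f_{\rm mid}$ to $\{t_i<t\le t_{i+1}\}$ has squared norm at most $1/L$. Let $f_{\rm in}$ and $f_{\rm out}$ be its restrictions to $\{t\le t_i\}$ and $\{t>t_{i+1}\}$.

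By \eqref{eq:q2}, $Q(f_{\rm mid})=o(\Psi)$. The set $\{t\le t_i\}$ has $\alpha_S$-measure at most $Cnt_i\log^4n$, so the Cauchy--Schwarz inequality gives $Q_2(f_{\rm in})\le Cbt_i\log^8n=o(1)$. Between the inner and the outer region we have $|y-y'|\ge t_{i+1}/2\ge4\eps$. Hence, by Lemma \ref{lem:corr},
$$
\int_{t\le t_i}\int_{t>t_{i+1}}|\Sigma|^2\,d\alpha_S\,d\alpha_S
\le Cnt_i\log^4n\cdot\frac{n}{m^2t_{i+1}}=O(\log^{-2}n).
$$
The cross term between $f_{\rm in}$ and $f_{\rm out}$ in $Q_1$ is thus $o(1)$. Their cross term in $Q_2$ is $o(\Psi)$, because $Q_2(f_{\rm in})=o(1)$. By \eqref{eq:q1} and \eqref{eq:q2},
$$
Q(f_{\rm in}+f_{\rm out})\le Q_1(f_{\rm in})+Q(f_{\rm out})+o(\Psi)\le(1+o(1))\Psi .
$$
The triangle inequality for $\sqrt Q$ allows us to add $f_{\rm mid}$.
\end{proof}

\begin{prop}\label{prop:ub}
For every $\tau>0$, w.h.p.\ both $N(\omr+b\,\omega_{S_0},\omt)$ and $N(nU,\omt)$ are at most $(1+\tau)\Psi_\rho(b)$.
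\end{prop}

\begin{proof}
Condition on the transmitters and apply Lemma \ref{lem:replace} with $\nu=\omt$ and $\ell=\lceil\log^2n\rceil$. It remains to bound $N(\alpha_S,\omt)$ simultaneously for all the sets $S$ of that lemma. The choice $S=\emptyset$ will also bound $N(nU,\omt)$.

Move the points of $S$ to a grid of mesh $1/\lceil mn\rceil$. They stay at mutual distances at least $T/2$, and by Lemma \ref{lem:corr} the quantity $N(\alpha_S,\omt)^{1/2}$ changes by at most $C\sqrt{b|S|}/n=o(1)$. There are $e^{O(\log^3n)}$ such subsets of the grid.

For each of them, apply Lemma \ref{lem:replace} to the transmitters, with no extra point, $\nu=\alpha_S$ and $\ell=\lceil\log^4n\rceil$. The event $\mathcal E$ does not depend on $\nu$, and the remaining failure probabilities add up to $o(1)$. So w.h.p.\ $N(\alpha_S,\omt)\le(1+\tau)^2\sup_{S'}N(\alpha_S,\alpha_{S'})$ for all these $S$. Since $\tau$ is arbitrary, Lemma \ref{lem:det} completes the proof.
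\end{proof}

With $S_0=\emptyset$, this proves the upper bounds in Theorem \ref{thm:main}. In case (b), we have $\Psi_\rho(b)\sim b$ and we let $\eta\to0$. In case (c), we take the infimum over $b>\kappa$.

\medskip
\noindent{\em The effect of a repeated row.} We now work in case (c). Let $\br(p)=n^{-1/2}(K(p,q_k))_k$, a unit row vector. Write $\br=\br(p_n)$ for the last row of $X$, let $X'$ be the matrix formed by the other rows, and put
$$
F_n(\zeta)=\br\,(\zeta-X'^*X')^{-1}\br^* .
$$
We compute $F_n$ by the classical method of removing one row or column \cite{SB95}. That method normally needs the concentration of quadratic forms. Here a one-sided bound, supplied by Proposition \ref{prop:ub}, takes its place.

\begin{lem}\label{lem:cavity}
For every sufficiently large constant $b$, $F_n(\Psi_\rho(b))\to1/b$ in probability.
\end{lem}

\begin{proof}
Let $V:\mathbb C^n\to L^2(U)$ have columns $K(\cdot,q_k)$, so that $\|V\|^2=N(nU,\omt)$. By Proposition \ref{prop:ub}, there is a constant $C_0$ such that $\|X\|^2,\|V\|^2\le C_0$ w.h.p. Take
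$$
b>\max\big(\kappa,\ b_*,\ 2C_0+2,\ 8(1+\rho)\big),\qquad \zeta=\Psi_\rho(b)>b,\qquad F=F_n(\zeta).
$$
Expectations involving resolvents are restricted to the event $\{\|X\|^2,\|V\|^2\le C_0\}$. When we integrate over $p_n$ or $q_n$, we use instead the larger event defined by the same bounds with that node deleted. That event does not depend on the deleted node, and the integrands are bounded on it, so the change costs $o(1)$.

Let $\max(\kappa,b_*)<b'<b$, so that $\Psi_\rho(b')<\zeta$. Condition on $p_n$, and apply Proposition \ref{prop:ub} to the other receivers (completed by a fresh one), with parameter $b'$ and $S_0=\{p_n\}$. We get $\|X'^*X'+b'\br^*\br\|<\zeta$ w.h.p., which implies $b'F<1$. Letting $b'$ increase to $b$ yields
\begin{equation}\label{eq:onesided}
\EE|F-1/b|=1/b-\EE F+o(1).
\end{equation}

Let $\mathcal R=(\zeta-X^*X)^{-1}$. The average of $\br^*\br$ over $p_n$ is $V^*V/n$, and replacing $X'$ by $X$ changes the resolvent by a bounded matrix of rank one. Since the transmitters are exchangeable,
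$$
\EE F=\tfrac1n\EE\tr(V^*V\mathcal R)+o(1)=\EE(V^*V\mathcal R)_{nn}+o(1).
$$
Split off the last columns, writing $X=(Y\ \ \bu)$ and $V=(V'\ \ \bv)$, where $\bu$ and $\bv$ are unit vectors. Set
$$
F'=\bu^*(\zeta-YY^*)^{-1}\bu,\qquad W=\bv^*V'(\zeta-Y^*Y)^{-1}Y^*\bu .
$$
On our event, $0\le F'\le1/2$ and $|W|\le1$. Moreover $F'$ has the law of $F$, because $X^{\mathsf T}$ has the law of $X$. Block inversion gives
\begin{equation}\label{eq:schur}
\mathcal R_{nn}=\frac1{\zeta(1-F')},\qquad (V^*V\mathcal R)_{nn}=\frac{1+W}{\zeta(1-F')}.
\end{equation}

The average of the matrix $\bu\bv^*V'$ over $q_n$ has entries $n^{-1/2}(KK^*K)(p_j,q_k)$. Write it as $(\rho Y+\Xi)/n$. By Lemma \ref{lem:op},
$$
\EE\|\Xi\|_2^2\le n\,\|nKK^*K-\rho K\|_2^2=o(n).
$$
The contribution of $\Xi$ to $\EE W$ is $O(\EE\|\Xi\|_2/\sqrt n)=o(1)$. Using eigenvalue interlacing, exchangeability and \eqref{eq:schur}, we obtain
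$$
\EE W=\frac\rho n\,\EE\tr\big((\zeta-Y^*Y)^{-1}Y^*Y\big)+o(1)=\rho\,\EE(\zeta\mathcal R_{nn}-1)+o(1).
$$
We have thus shown that
$$
\zeta\,\EE F=\EE\frac{1+W}{1-F'}+o(1),\qquad \EE W=\rho\,\EE\frac{F'}{1-F'}+o(1).
$$
By the definition of $\Psi_\rho$, the constants $F=F'=1/b$ and $W=\rho/(b-1)$ satisfy these two relations exactly. The function $1/(1-t)$ is at most $2$ and is $4$-Lipschitz on $[0,1/2]$. Subtracting the constant solution therefore gives
$$
\zeta\,|\EE F-1/b|\le8(1+\rho)\,\EE|F-1/b|+o(1).
$$
Since $\zeta>8(1+\rho)$, comparison with \eqref{eq:onesided} shows that $\EE|F-1/b|\to0$.
\end{proof}

\begin{lem}\label{lem:plant}
For every fixed integer $j\ge1$ and every $0<\zeta_0<\Phi_\rho(j)$, w.h.p.\ $\|X'^*X'+j\,\br^*\br\|>\zeta_0$.
\end{lem}

\begin{proof}
Suppose that the opposite event has probability bounded below along a subsequence. On that event, $F_n(\zeta)=\int(\zeta-t)^{-1}d\pi_n(t)$ for a probability measure $\pi_n$ on $[0,\zeta_0]$, and $F_n(\zeta)<1/j$ for all $\zeta>\zeta_0$. By Lemma \ref{lem:cavity} and a diagonal argument, we can select outcomes in these events, along a further subsequence, such that $\pi_n$ converges weakly and $F_n(\Psi_\rho(b))\to1/b$ for all large rational $b$.

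The limit $F_\infty$ of $F_n$ is analytic and strictly decreasing on $(\zeta_0,\infty)$, so $0<F_\infty<1/j$ there. The identity
$$
\zeta F_\infty(1-F_\infty)^2=1-F_\infty+\rho F_\infty
$$
holds at the points $\zeta=\Psi_\rho(b)$, hence on all of $(\zeta_0,\infty)$. It says that $\zeta=\Psi_\rho(1/F_\infty(\zeta))$. Thus $\zeta\ge\Phi_\rho(j)$ for every $\zeta>\zeta_0$, a contradiction.
\end{proof}

\medskip
\noindent{\em Finding an unresolved group.} It remains to show that nearly repeated rows do occur.

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:main}(b) and (c)]
Fix a small $\eta>0$, and cut the square into $\Theta(M)$ congruent rectangles of $D$-diameter at most $\eta$. By Lemma \ref{lem:corr}, $\|\br(p)-\br(p')\|\le C\eta$ within a rectangle. The numbers of independent points falling in the rectangles are negatively associated \cite{DR98}. In particular, the probability that every rectangle of a given family receives fewer than $j$ points is at most the product of the individual probabilities.

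In case (b) we argue as in \cite{TW11}. Let $j=\lfloor(1-\eta)\log n/\log\log n\rfloor$. Each of the $\Theta(n)$ rectangles holds at least $j$ receivers with probability at least $n^{-1+\eta+o(1)}$, so w.h.p.\ one of them does. Then $\|X\|\ge(1-C\eta)\sqrt j$, and we let $\eta\to0$.

In case (c), fix an integer $1\le j\le\mu/(\mu-1)$ and $0<\zeta_0<\Phi_\rho(j)$. Consider the system formed by the first $n_1=\lfloor(1-\eta)n\rfloor$ nodes of each cluster, and let $X_1'$ and $\br_1(p)$ be its versions of $X'$ and $\br(p)$. This system has the same exponents, with $(1-\eta)\rho$ in place of $\rho$. Since $\Phi_\rho(j)$ is continuous in $\rho$, Lemma \ref{lem:plant} applies to it when $\eta$ is small. Hence the set
$$
\mathcal A=\big\{p:\ \|X_1'^*X_1'+j\,\br_1(p)^*\br_1(p)\|>\zeta_0\big\}
$$
has area at least $1/2$ w.h.p., and then it meets at least half of the rectangles.

The last $n-n_1$ receivers are independent of this system, and a given rectangle contains at least $j$ of them with probability at least $c_\eta(n/M)^j$. So, with probability at least
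\begin{equation}\label{eq:occ}
1-\exp\big(-c'_\eta\,n^{\mu-j(\mu-1)}\big)-o(1),
\end{equation}
some rectangle contains both $j$ of these receivers and a point $p\in\mathcal A$. In that case $\sqrt{n/n_1}\,X$ has a submatrix made of $X_1'$ and of $j$ rows within $C\eta$ of $\br_1(p)$. Therefore
$$
\sqrt{n/n_1}\,\|X\|\ge\sqrt{\zeta_0}-C\eta\sqrt j .
$$
The probability \eqref{eq:occ} tends to $1$ if $j<\mu/(\mu-1)$, and it stays bounded away from $0$ if $j=\mu/(\mu-1)$. We take $j=\kappa$, and also $j=\kappa-1$ when $\mu/(\mu-1)$ is an integer. Choosing $\zeta_0$ close to $\Phi_\rho(j)$ and then $\eta$ small completes the proof of Theorem \ref{thm:main}.
\end{proof}

\section{Discussion}
Let us return to the comparison with i.i.d.\ fading. When $\delta>1$ we have $\rho=0$ and $b_*=2$, and Theorem \ref{thm:main} gives the following limits:
$$
\begin{array}{c|ccccc}
\mu & (3/2,\infty) & (4/3,3/2) & (5/4,4/3) & (6/5,5/4) & \cdots\\ \hline
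\lim\Gamma & 4 & 9/2 & 16/3 & 25/4 & \cdots
\end{array}
$$
The exponent $\mu=2$ is no exception, since $\Phi_0(1)=\Phi_0(2)=4$. For $\mu\le3/2$, the gain exceeds $4.4$ with probability bounded away from $0$. So when $\delta>1$, the gain converges to the i.i.d.\ value if and only if $\mu>3/2$. Unresolved pairs are harmless, but unresolved triples are not.

We can also compare $H$ with $G$. The Taylor expansion leading to \eqref{eq:G} drops a phase of order $m\eps$ that depends on the depth of the nodes. When $m\eps$ is bounded, $M$ has the same order for the two matrices and the theorem gives them the same asymptotics. When $m\eps\to\infty$, nodes at the same height can be resolved in depth by $H$ but not by $G$. For example, with $A=n^3$ and $d=n^{8/5}$, the gain tends to $4$ for $H$ and to $9/2$ for $G$.

The difference is largest when $m$ is proportional to $n$. Take $\lambda=1$, $A=n^\beta$ and $d=n^{\beta-1}$ with $\beta>2$, so that $m=n$. The gain of $G$ is then always asymptotic to $\log n/\log\log n$, whereas in probability
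$$
P\|H\|^2\sim
\begin{cases}
27/4, & \text{when } 2<\beta<10/3,\\[1mm]
\kappa^3/(\kappa-1)^2,\quad \kappa=\big\lfloor\frac{6-\beta}{4-\beta}\big\rfloor, & \text{when } 10/3<\beta<4\text{ and }\frac{6-\beta}{4-\beta}\notin\mathbb Z,\\[1mm]
\log n/\log\log n, & \text{when } \beta\ge4 .
\end{cases}
$$
The number $27/4$ is the spectral edge for a product of two independent square Gaussian matrices, a type of model used for scattering channels in \cite{Mul02}. These differences between $H$ and $G$ neither prove nor disprove the approximation claimed in \cite{DLP13}, which concerns the log-determinant. They show that it does not extend to the largest eigenvalue.

\section{Conclusion and perspectives}
For distant clusters with power-law scaling, and away from the thresholds described below, we have obtained the first-order beamforming gain of the line-of-sight matrix and of its Fourier approximation. Two numbers govern it: the number $m$ of spatial modes and the number $M$ of resolution cells. Two cases are not settled here.

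- When $\delta\ge1$, $\mu/(\mu-1)$ is an integer $\kappa$ and $\kappa>b_*$, we only confine the gain between two consecutive steps. The number of unresolved groups of size $\kappa$ is then of order one, and we expect a random limit that depends on their shapes.

- When $d$ is comparable to $\sqrt A$, the path loss and the resolution vary across the clusters, and Lemma \ref{lem:op} no longer applies. We expect a staircase there too, with heights that depend on the ratio $d/\sqrt A$.

\begin{thebibliography}{99}

\bibitem{BBP05} J.~Baik, G.~Ben Arous and S.~P\'ech\'e. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. {\em Ann. Probab.}, 33, 2005.

\bibitem{BS06} J.~Baik and J.~W. Silverstein. Eigenvalues of large sample covariance matrices of spiked population models. {\em J. Multivariate Anal.}, 97, 2006.

\bibitem{BKNPW26} A.~S. Bandeira, D.~Kunisky, P.~Nizi\'c-Nikolac, L.~Pesenti and R.~Wang. Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982, 2026.

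\bibitem{BK17} A.~Bonami and A.~Karoui. Random discretization of the finite Fourier transform and related kernel random matrices. arXiv:1703.10459, 2017.

\bibitem{DLP13} M.~Desgroseilliers, O.~L\'ev\^eque and E.~Preissmann. Spatial degrees of freedom of MIMO systems in line-of-sight environment. arXiv:1301.7178, 2013.

\bibitem{DLP13b} M.~Desgroseilliers, O.~L\'ev\^eque and E.~Preissmann. Partially random matrices in line-of-sight wireless networks. In {\em Proc. Asilomar Conference on Signals, Systems and Computers}, 2013.

\bibitem{DR98} D.~Dubhashi and D.~Ranjan. Balls and bins: a study in negative dependence. {\em Random Structures Algorithms}, 13, 1998.

\bibitem{HL15} S.~Haddad and O.~L\'ev\^eque. On the broadcast capacity of large wireless networks at low SNR. arXiv:1509.05856, 2015.

\bibitem{HL16} S.~Haddad and O.~L\'ev\^eque. Communication tradeoffs in wireless networks. arXiv:1601.06405, 2016.

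\bibitem{Leh99} F.~Lehner. Computing norms of free operators with matrix coefficients. {\em Amer. J. Math.}, 121, 1999.

\bibitem{Mul02} R.~R. M\"uller. A random matrix model of communication via antenna arrays. {\em IEEE Trans. Inform. Theory}, 48, 2002.

\bibitem{OLT13} A.~\"Ozg\"ur, O.~L\'ev\^eque and D.~Tse. Spatial degrees of freedom of large distributed MIMO systems and wireless ad hoc networks. {\em IEEE J. Sel. Areas Commun.}, 31, 2013.

\bibitem{SB95} J.~W. Silverstein and Z.~D. Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. {\em J. Multivariate Anal.}, 54, 1995.

\bibitem{Stein} E.~M. Stein. {\em Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals}. Princeton University Press, 1993.

\bibitem{TW11} G.~H. Tucci and P.~A. Whiting. Eigenvalue results for large scale random Vandermonde matrices with unit complex entries. {\em IEEE Trans. Inform. Theory}, 57, 2011.

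\bibitem{YBK88} Y.~Q. Yin, Z.~D. Bai and P.~R. Krishnaiah. On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. {\em Probab. Theory Related Fields}, 78, 1988.

\end{thebibliography}

\end{document}
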